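# A SHORT PROOF OF THE LINEAR CONVERGENCE OF CERTAIN METHODS OF CENTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the theorem of Pironneau and Polak that their modified method of centers converges linearly, with either an exact or a finite-precision line search. Their rate constants are obtained under their hypotheses: twice continuously differentiable convex functions, a bounded feasible level set, a strictly feasible point, and a cost whose Hessian is positive definite near the solution. The proof compares each iterate with a point on one fixed segment issuing from the solution, and uses no multipliers of any subproblem. The same segment yields convergence itself, as well as the exact rate of Huard's theoretical method.

## INTRODUCTION

Huard's method of centers [4] solves an inequality constrained problem by repeatedly minimizing the largest of the constraint values and the change in cost. Pironneau and Polak [9] found its rate of convergence. They also replaced the minimization by a quadratic program followed by a line search, and proved that this modified method converges linearly, with explicit constants. This is their main result, and it comes in three versions [9, Theorems 3-15, 3-50 and 3-63]. We shall prove all three at once.

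The argument in [9] applies a nonlinear duality theorem to three subproblems: centering, direction finding and step size determination. It twice passes to the limit in subproblem multipliers, relies on the continuity of optimal value functions, and takes the convergence of the iterates from a separate general theory. Further rate results are due to Mifflin [7], to Chaney [2], who admits nonconvex problems, and, for related algorithms, to Polak and He [11] and Wiest and Polak [13]; see also [10]. As we recall them, the treatments in [10], [11] and [13] also obtain their constants from the limiting behavior of subproblem multipliers.¹

We shall not dualize any subproblem. One linear program, posed at the solution, provides a segment along which cost is exchanged for feasibility at a known rate. Substituting points of this segment into the subproblems gives both convergence and the rates. Thus nonlinear duality, limits of multipliers, continuity of value functions and the separate convergence theory all drop out.

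Several ingredients are old. The linear program is the usual linearized problem of sensitivity analysis [1]. Testing a quadratic model at a shortened displacement is standard [8], [10]. Level-set methods, which are close to Huard's theoretical method, have been analyzed through the slope of a value function [6], and this slope has been related to multipliers [3, Theorem 3.3] and to strictly feasible points [5, Lemma 6]. The step which we believe to be new is the choice of the comparison point in Lemma 3-11(b). It recovers the full constant even when only the cost is strongly convex.

Section I constructs the segment. Section II applies it to the theoretical method. Section III, which is independent of Section II, proves the main theorem. The supplementary counts of function evaluations in [9] and the counterexample in its appendix are not treated here.

## SECTION I. PRELIMINARIES

Let $f^0,\dots,f^m:\mathbb R^n\to\mathbb R$ be continuous, with $m\ge1$. We are concerned with the problem

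$$\min\{f^0(z)\mid f^j(z)\le0,\ j=1,\dots,m\}.\tag{1-1}$$

Let $\mathcal C$ be its feasible set, let $z_0\in\mathcal C$ be the starting point, and put $\mathcal C_0=\{z\in\mathcal C\mid f^0(z)\le f^0(z_0)\}$.

**1-2 Assumptions.**

(i) $\mathcal C_0$ is bounded, and hence compact.

(ii) All the $f^j$ are convex and continuously differentiable on a convex set $K$ whose interior contains $\mathcal C_0$.

(iii) Some $w\in K$ satisfies $f^j(w)<0$ for $j=1,\dots,m$.²

(iv) The solution $\hat z$ of 1-1 is unique.

We write

$$\Delta(z)=f^0(z)-f^0(\hat z),\qquad F_z(y)=\max\{f^0(y)-f^0(z),\,f^1(y),\dots,f^m(y)\},\tag{1-3}$$

and abbreviate $\Delta(z_i)$ to $\Delta_i$. If $z\in\mathcal C_0$, then $F_z(z)=0$, and every $y$ with $F_z(y)\le0$ lies in $\mathcal C_0$. By (i) and (iv), a sequence in $\mathcal C_0$ with $\Delta_i\to0$ converges to $\hat z$.

The rates involve the number $\bar\lambda=\min\{\lambda^0\mid\lambda\in\Lambda\}$, where

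$$\Lambda=\Big\{\lambda\in\mathbb R^{m+1}\ \Big|\ \lambda\ge0,\ \sum_{j=0}^m\lambda^j=1,\ \sum_{j=0}^m\lambda^j\nabla f^j(\hat z)=0,\ \sum_{j=1}^m\lambda^jf^j(\hat z)=0\Big\}.\tag{1-4}$$

Beyond elementary analysis, we need only the following fact.

**1-5 Duality theorem of linear programming** [12, Chapter 7]. *If the program $\max\{\langle b,x\rangle\mid Ax\le e\}$ is feasible and bounded above, then its value equals $\min\{\langle e,\lambda\rangle\mid A^T\lambda=b,\ \lambda\ge0\}$, and both extrema are attained.*

**1-6 Lemma** (the segment). *Under assumptions 1-2, $\Lambda$ is nonempty and $0<\bar\lambda\le1$. For every $a\in(0,\bar\lambda)$ there are $d\in\mathbb R^n$ and $S>0$ such that the points $y_s=\hat z+sd$, $0\le s\le S$, lie in $K$ and satisfy*

$$\Delta(y_s)\le(1-a)s,\qquad f^j(y_s)\le-as,\quad j=1,\dots,m.\tag{1-7}$$

**Proof.** Let $J=\{j\ge1\mid f^j(\hat z)=0\}$, and consider the linear program

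$$\max_{(c,d)}\big\{c\ \big|\ c+\langle\nabla f^0(\hat z),d\rangle\le1;\ \ c+\langle\nabla f^j(\hat z),d\rangle\le0,\ j\in J\big\}.\tag{1-8}$$

For $j\in J$, convexity gives $\langle\nabla f^j(\hat z),w-\hat z\rangle\le f^j(w)<0$. Hence 1-8 has a feasible point with $c>0$, in which $d$ is a small positive multiple of $w-\hat z$.

Whenever $(c,d)$ is feasible and $0<a<c$, we have $y_s\in K$ and 1-7 for all small $s\ge0$. Indeed, for the cost and for $j\in J$, both sides vanish at $s=0$ and the left side has the strictly smaller derivative there. The other inequalities are strict at $s=0$.

In particular $c\le1$, since a choice $a\in(1,c)$ would produce feasible points cheaper than $\hat z$. Thus the value of 1-8 lies in $(0,1]$. The last condition in 1-4 says that $\lambda^j=0$ for the inactive constraints, so the dual of 1-8 is $\min\{\lambda^0\mid\lambda\in\Lambda\}$. By 1-5, the value is $\bar\lambda$, and we may take $c=\bar\lambda$ above. □

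For $s\le\Delta(z)$ we have $(1-a)s-\Delta(z)\le-as$. Therefore 1-7 gives, for every $z\in\mathcal C$,

$$F_z(y_s)\le-as\qquad\text{when } s=\min\{\Delta(z),S\}.\tag{1-9}$$

## SECTION II. RATE OF CONVERGENCE OF HUARD'S THEORETICAL METHOD

The use of the segment is seen most easily when the centers are computed exactly.

**2-1 Algorithm** (Huard [4]).

*Step 0.* Set $i=0$.

*Step 1.* Let $z_{i+1}$ minimize $F_{z_i}$ over $K$, and let $\delta_i$ be the minimum value.

*Step 2.* If $\delta_i=0$, stop at $z_i$. Otherwise increase $i$ by one and return to Step 1.

By the remarks following 1-3, the minimizers exist and lie in $\mathcal C_0$. The next statement contains Theorems 2-9 and 2-31 of [9].

**2-2 Theorem** (exact rate in cost). *Under assumptions 1-2, algorithm 2-1 either stops at $\hat z$ or generates an infinite sequence converging to $\hat z$. In the latter case, for every $a\in(0,\bar\lambda)$ and all large $i$,*

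$$(1-\bar\lambda)\Delta_i\le\Delta_{i+1}\le(1-a)\Delta_i.\tag{2-3}$$

*Thus $\Delta_{i+1}/\Delta_i\to1-\bar\lambda$.*

**Proof.** By 1-9,

$$\Delta_{i+1}-\Delta_i\le\delta_i\le-a\min\{\Delta_i,S\}.$$

Hence a stop occurs only at $\hat z$. For an infinite sequence, the same inequality gives $\Delta_i\to0$, and then the upper bound in 2-3.

For the lower bound we first show, as is done in [9], that the cost term is eventually active. Put $g=\max_{j\ge1}f^j$. If $\Delta_{i+1}-\Delta_i<\delta_i$, then $F_{z_i}=g$ near $z_{i+1}$. So $z_{i+1}$ minimizes the convex function $g$ locally, and therefore over $K$. This gives $\Delta_{i+1}-\Delta_i<g(w)<0$, which can happen only finitely often. Consequently $\delta_i=\Delta_{i+1}-\Delta_i$ for large $i$.

Now take $\lambda\in\Lambda$ with $\lambda^0=\bar\lambda$. The convex function $\sum_{j=0}^m\lambda^jf^j$ attains its minimum over $K$ at $\hat z$, with value $\bar\lambda f^0(\hat z)$. Evaluating it at $z_{i+1}$, we find for large $i$ that

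$$0\le\bar\lambda\Delta_{i+1}+(1-\bar\lambda)\delta_i=\Delta_{i+1}-(1-\bar\lambda)\Delta_i.\qquad\square$$

## SECTION III. THE MODIFIED METHOD OF CENTERS

We now add second order hypotheses.

**3-1 Assumptions.** Assumptions 1-2 hold with $K=\mathbb R^n$, and all the $f^j$ are twice continuously differentiable. There are a ball $B=\{z\mid\|z-\hat z\|\le\varepsilon\}$, $\varepsilon>0$, and constants $0\le q\le p\le1\le L$, with $p>0$, such that

(i) $\|\nabla^2f^j\|\le L$ on $B$, for $j=0,\dots,m$;

(ii) $\nabla^2f^0\succeq pI$ and $\nabla^2f^j\succeq qI$ on $B\cap\mathcal C$, for $j=1,\dots,m$.

The choice $q=0$ asks nothing of the constraints in (ii) beyond convexity.

For $z\in\mathcal C$, define

$$\begin{aligned}\psi_z(v)&=\max\big\{\langle\nabla f^0(z),v\rangle;\ f^j(z)+\langle\nabla f^j(z),v\rangle,\ j=1,\dots,m\big\},\\ k(z)&=\min_v\big\{\psi_z(v)+\tfrac12\|v\|^2\big\},\end{aligned}\tag{3-2}$$

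and let $h(z)$ be the unique minimizer. This is the quadratic program of [9] with its scalar variable eliminated.

**3-3 Algorithm** (Pironneau and Polak [9]).

*Step 0.* Set $i=0$. If the finite-precision search is to be used, fix $\beta>0$.

*Step 1.* Compute $h_i=h(z_i)$. If $\psi_{z_i}(h_i)=0$, stop.

*Step 2.* With $\theta(\mu)=F_{z_i}(z_i+\mu h_i)$, choose $\mu_i$ as follows.

- *Exact search:* $\mu_i$ minimizes $\theta$.
- *Finite-precision search:* find $0<\mu_i<\mu_i'$ such that $[\mu_i,\mu_i']$ contains a minimizer of $\theta$ and

$$\theta(\mu_i)\le\beta(\mu_i'-\mu_i)\langle\nabla f^0(z_i),h_i\rangle.\tag{3-4}$$

*Step 3.* Put $z_{i+1}=z_i+\mu_ih_i$, increase $i$ by one and return to Step 1.

Let $\rho=1$ for the exact search and $\rho=\beta/(1+\beta)$ for the finite-precision search.

**3-5 Theorem** (linear convergence). *Suppose that assumptions 3-1 hold, and put*

$$\sigma=\frac{\rho}{L}\,\bar\lambda\,\big[\bar\lambda p+(1-\bar\lambda)q\big]\in(0,1].\tag{3-6}$$

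*Algorithm 3-3 either stops at $\hat z$ or generates an infinite sequence converging to $\hat z$. In the latter case, let $\alpha\in(0,1)$ and $r=1-(1-\alpha)\sigma$. Then there are $i_0$ and $\kappa>0$ such that*

$$\Delta_{i+1}\le r\Delta_i,\qquad\|z_i-\hat z\|\le\kappa\,r^{i/2}\qquad\text{for all } i\ge i_0.\tag{3-7}$$

The three theorems of [9] are the following special cases.³ In their notation, $\ell\le1$ is a common lower bound for all the Hessians, and $m^0<1$ is a lower bound for the Hessian of the cost.

| Theorem in [9] | Search | $(p,q)$ | $\sigma$ |
|---|---|---|---|
| 3-15 | exact | $(\ell,\ell)$ | $\bar\lambda\ell/L$ |
| 3-50 | exact | $(m^0,0)$ | $\bar\lambda^2m^0/L$ |
| 3-63 | finite precision | $(m^0,0)$ | $\frac{\beta}{1+\beta}\,\bar\lambda^2m^0/L$ |

The proof uses two lemmas. The first bounds the change in cost by $k$, and the second bounds $k$ by means of the segment. Both rest on one observation. Since $\psi_z$ is convex and $\psi_z(0)=0$, we have $\psi_z(tv)\le t\psi_z(v)$ for $0\le t\le1$. Hence

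$$k(z)\le t\psi_z(v)+\tfrac12t^2\|v\|^2\qquad\text{for all } v\in\mathbb R^n,\ t\in[0,1].\tag{3-8}$$

Taking $v=h(z)$ and $t=\frac12$ gives $k(z)\le\frac12k(z)-\frac18\|h(z)\|^2$, that is,

$$\|h(z)\|^2\le-4k(z).\tag{3-9}$$

The trial step and the treatment of 3-4 in the first lemma come from [9].

**3-10 Lemma.** *Under assumptions 3-1, suppose that the algorithm does not stop at $z_i\in\mathcal C_0$. If $M\ge1$ bounds the norms of all the Hessians on the segment $[z_i,z_i+h_i]$, then*

$$\Delta_{i+1}-\Delta_i\le F_{z_i}(z_{i+1})\le\rho\,k(z_i)/M<0.$$

**Proof.** Since there is no stop, $h_i\ne0$. By 3-9, $\gamma:=\langle\nabla f^0(z_i),h_i\rangle\le k(z_i)<0$. Taylor's formula gives

$$\theta(1/M)\le\psi_{z_i}(h_i/M)+\frac{\|h_i\|^2}{2M}\le\frac{k(z_i)}M.$$

The convex function $\theta$ attains its minimum, because $\mathcal C_0$ is compact. This settles the exact search.

Convexity of $f^0$ gives $\theta(\mu)\ge\mu\gamma$, so all minimizers of $\theta$ are positive. Test 3-4 is passed by every sufficiently short interval around a minimizer, since its left side tends to $\min\theta<0$ and its right side to $0$. When it is passed, $\mu_i\gamma\le\beta(\mu_i'-\mu_i)\gamma$. Thus $\mu_i\ge\rho\mu_i'\ge\rho\bar\mu$, where $\bar\mu$ is a minimizer in $[\mu_i,\mu_i']$. As $\theta(0)=0$, convexity yields

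$$\theta(\mu_i)\le(\mu_i/\bar\mu)\,\theta(\bar\mu)\le\rho\,\theta(\bar\mu)\le\rho\,k(z_i)/M.\qquad\square$$

**3-11 Lemma.** *Under assumptions 3-1, let $a\in(0,\bar\lambda)$.*

*(a) There are $c,S>0$ such that $k(z)\le-c\min\{\Delta(z),S\}^2$ for all $z\in\mathcal C_0$.*

*(b) For all $z\in\mathcal C$ sufficiently close to $\hat z$,*

$$k(z)\le-a\,[ap+(1-a)q]\,\Delta(z).$$

**Proof.** Take the segment of Lemma 1-6, and shorten it so that $S\|d\|\le\varepsilon$ and $S\|d\|^2\le1$.

(a) Choose $D\ge S$ such that $\|y_s-z\|^2\le D$ for all $z\in\mathcal C_0$ and $s\in[0,S]$. With $s=\min\{\Delta(z),S\}$, convexity and 1-9 give $\psi_z(y_s-z)\le F_z(y_s)\le-as$. Now 3-8, with $v=y_s-z$ and $t=as/D$, gives $k(z)\le-a^2s^2/(2D)$.

(b) Put $R(s)=\frac12\|y_s-z\|^2$. Linearizing at $z$ lowers the cost at $y_s$ by at least $pR(s)$, whereas for the constraints we can count only on $qR(s)$. To share out the difference, we move further along the segment and choose $s\in[0,S]$ with

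$$s=\Delta(z)+(p-q)R(s).\tag{3-12}$$

For $z$ close to $\hat z$, such an $s$ exists by the intermediate value theorem. Indeed, the right side is nonnegative at $s=0$, and at $s=S$ it tends to $\frac12(p-q)S^2\|d\|^2\le S/2$ as $z\to\hat z$.

Write $R=R(s)$. Both $z$ and $y_s$ lie in the convex set $B\cap\mathcal C$. Hence Taylor's formula, 1-7 and 3-12 give

$$\begin{aligned}\langle\nabla f^0(z),y_s-z\rangle&\le(1-a)s-\Delta(z)-pR=-as-qR,\\ f^j(z)+\langle\nabla f^j(z),y_s-z\rangle&\le-as-qR,\qquad j=1,\dots,m.\end{aligned}$$

Let $t=ap+(1-a)q\in(0,1]$. By 3-12, the common bound equals $-a\Delta(z)-tR$. Therefore 3-8 gives

$$k(z)\le t\,[-a\Delta(z)-tR]+t^2R=-at\,\Delta(z).\qquad\square$$

**Proof of Theorem 3-5.** By Lemma 3-10, all iterates lie in $\mathcal C_0$. If the algorithm stops at $z_i$, then $k(z_i)=\frac12\|h_i\|^2\ge0$, and Lemma 3-11(a) gives $z_i=\hat z$.

Suppose that it does not stop. From $\langle\nabla f^0(z_i),h_i\rangle+\frac12\|h_i\|^2\le k(z_i)\le0$ we get $\|h_i\|\le2\|\nabla f^0(z_i)\|$. So the $h_i$ are bounded, and one $M$ serves for all $i$ in Lemma 3-10. As $\Delta_i\ge0$, that lemma forces $k(z_i)\to0$. Hence $z_i\to\hat z$ by Lemma 3-11(a), and $h_i\to0$ by 3-9.

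For large $i$ the segment $[z_i,z_i+h_i]$ thus lies in $B$, and we may take $M=L$. For any fixed $a\in(0,\bar\lambda)$, Lemmas 3-10 and 3-11(b) now give

$$\Delta_{i+1}\le\Big(1-\frac\rho L\,a\,[ap+(1-a)q]\Big)\Delta_i\qquad\text{for all large } i.$$

If $a$ is close enough to $\bar\lambda$, the factor is at most $r$. This is the first inequality in 3-7.

Finally, $\langle\nabla f^0(\hat z),z_i-\hat z\rangle\ge0$, because $\hat z$ minimizes $f^0$ over the convex set $\mathcal C$. By Taylor's formula, $\frac p2\|z_i-\hat z\|^2\le\Delta_i$ once $z_i\in B$. The second inequality in 3-7 therefore follows from the first. □

## CONCLUSION

The rates of Pironneau and Polak follow from the two inequalities 1-7, which describe the problem alone and make no reference to an algorithm. The point of the segment with $s=\min\{\Delta(z),S\}$ gives the convergence of both methods and the upper bound for the theoretical one. The point determined by 3-12 gives the rate of the modified method, for strongly convex and for merely convex constraints alike. Duality is needed only once, in its linear form, to identify the rate of exchange along the segment with $\bar\lambda$.

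## Footnotes

1. Our detailed comparison is with [9]. The descriptions of [2], [6], [7], [10], [11] and [13] rest on abstracts, secondary accounts or recollection, and not on a line-by-line reading.

2. Assumptions 2-2 of [9] do not say explicitly that the strictly feasible point lies in the region of convexity, but the proof given there applies convexity at that point. The distinction disappears in Section III. Uniqueness of $\hat z$ is ensured in [9] by strict or strong convexity of the cost.

3. Numbers refer to the 1971 memorandum, where our $\bar\lambda$ is written $\lambda^0$. The displayed bounds of Theorems 3-50 and 3-63 are partly corrupted in the copy available to us. The table gives the constants produced by their proofs, namely by Lemmas 3-19, 3-43 and 3-53 and inequality 3-70 of [9].
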